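# SEGMENT-NORMALIZED DYNAMIC PROGRAMMING – A SOLUTION BY SECOND-ORDER MONGE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic Programming (DP) aligns $N$ observations with a Hidden Markov Model (HMM) in time linear in $N$, as long as the score is a sum. Silaghi and Berinde showed how repeated DP runs handle a sum divided by one length. When the cost of every phone or word is divided by its own length, their iteration no longer applies, and the standard exact method is quadratic in $N$.

We give a deterministic exact algorithm that uses $O(N\log^2N)$ real arithmetic operations and comparisons for every fixed network of HMMs. With $L$ states in total and $W$ arcs between the HMMs, the bound is $O(N(W+L\log^2N))$, provided each HMM has bounded size or is left-to-right without skips. A duration penalty $h$ is allowed whenever $\ell h(\ell)$ has nonpositive fourth differences. This holds for the geometric, Gaussian and Poisson laws, and for gamma laws of shape at least 1.

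The algorithm rests on a general result: the row minima of an $n\times n$ matrix with nonpositive mixed differences of order $(2,2)$, and with constant-time access to its entries, can be found in $O(n\log n)$ time. This is optimal for algebraic computation trees. In the same model the decoding problem needs $\Omega(LN\log N)$ operations in the worst case, which leaves a gap of one logarithm.

## 1 Introduction

Dynamic Programming [3] finds the best path of an HMM in one run over the observations [21]. Scores of segments with different lengths are hard to compare, so in keyword spotting they are divided by the length. Silaghi and Berinde [19] optimized this quotient by a sequence of ordinary DP runs. Their Iterative Dynamic Programming is a form of Dinkelbach's method [10, 18].

With a single denominator, a long phone that matches well can hide several short phones that match badly. Bernardis and Bourlard [6] therefore averaged first over the frames of each phone and then over the phones. This is called *double normalization*; see [20] for normalized confidence measures in keyword spotting. Optimizing it leads to recurrences of the form

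$$F(e)=\min_{b<e}\left\{G(b)+\frac{C(b,e)}{e-b}\right\},\tag{1}$$

where $C(b,e)$ is the cost of a segment and $G(b)$ is the best score before it. Subtracting a constant from each frame, as in [19], removes one denominator but not several. The general exact method tries all pairs $(b,e)$, as in two-level DP matching [17] and in segment models [15]. We know of no subquadratic worst-case bound for it.

The usual way to speed up such a recurrence is the Monge inequality, a sign condition on $2\times2$ blocks [1, 11]. It forces the best $b$ to move monotonically with $e$. Averages do not have this property. We use a condition on $3\times3$ blocks instead.

**Definition 1 (Second-order Monge matrix)** *A real matrix $A$ is second-order Monge if, for every interior column $j$, the quantity*
$$A(i,j-1)-2A(i,j)+A(i,j+1)$$
*is a concave function of the row index $i$.*

For example, $A(i,j)=(j-z_i)^2$ satisfies the definition for arbitrary numbers $z_i$, so the positions of the row minima may come in any order. Adding to each column its own affine function of $i$ preserves the condition. This is the reason it suits (1): clearing the denominator adds the term $G(b)(e-b)$.

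We prove that these matrices can be searched in $O(n\log n)$ time (Theorem 3). From this we obtain the exact decoder (Theorem 6), and hence exact keyword spotting with double normalization (Corollary 7). When nonnegative scores are maximized, the method also handles denominators such as $\sqrt\ell$ (Theorem 8). Theorem 9 gives the lower bounds.

The closest algorithmic work concerns dense segments of a single sequence. Chung and Lu [8] find one segment of maximum average in linear time. Liu and Chao [13] find $k$ disjoint segments of length at least $l$ with the largest sum of averages in $O(N+k^2l\log l)$ time. There the gaps between segments are free, so segments shorter than $2l$ suffice. Here the segments are adjacent and may have any length, and each has its own HMM and duration penalty.

## 2 Notations

Arithmetic operations and comparisons on real numbers have unit cost. The observations, or frames, are numbered $1,\dots,N$, with $N\ge2$. For $0\le b<e\le N$, the segment $(b,e]$ consists of the frames $b+1,\dots,e$.

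A *unit* $u$ is an HMM with $k_u$ states, and $m_u$ denotes its number of states plus transitions. It has an arbitrary real emission cost for each state and frame, real transition costs, and entry and exit costs in $\mathbb R\cup\{\infty\}$. We write $D_u(b,e)$ for the least total cost of a state sequence of $u$ on $(b,e]$, or $\infty$ if there is none.

A unit is *left-to-right without skips* if it is entered in state 1, is left in state $k_u$, and has exactly the transitions $q\to q$ and $q\to q+1$. For such a unit we may assume $k_u\le N$.

Each unit has a tabulated duration penalty $h_u:\{1,\dots,N\}\to\mathbb R$. A penalty $h$ is *admissible* if $H(\ell)=\ell h(\ell)$ satisfies

$$H(\ell-2)-4H(\ell-1)+6H(\ell)-4H(\ell+1)+H(\ell+2)\le0\qquad(3\le\ell\le N-2).\tag{2}$$

In particular, $h=0$ is admissible.

A *network* is a directed graph on the units, possibly with cycles, having $W$ arcs with costs $w(v,u)$. We put $L=\sum_uk_u$. A *decoding* is a walk $u_1,\dots,u_J$ together with boundaries $0\le b_0<\dots<b_J\le N$. Its cost is

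$$I_{u_1}(b_0)+\sum_{j=1}^J\left[\frac{D_{u_j}(b_{j-1},b_j)}{b_j-b_{j-1}}+h_{u_j}(b_j-b_{j-1})\right]+\sum_{j=1}^{J-1}w(u_j,u_{j+1})+O_{u_J}(b_J).\tag{3}$$

The given values $I_u(b),O_u(e)\in\mathbb R\cup\{\infty\}$ determine where a decoding may begin and end. They cover both fixed endpoints and the free endpoints of keyword spotting. We assume that some decoding has finite cost.

By the optimality principle, the minimum of (3) is $\min_{u,e}\{F_u(e)+O_u(e)\}$, where $F_u(0)=\infty$ and

$$\begin{aligned}G_u(b)&=\min\Big\{I_u(b),\ \min_{v\to u}\,[F_v(b)+w(v,u)]\Big\},\\F_u(e)&=\min_{b<e}\left\{G_u(b)+\frac{D_u(b,e)}{e-b}+h_u(e-b)\right\}.\end{aligned}\tag{4}$$

For $1\le c\le N$, let $s_c$ be the largest power of 2 dividing $c$, and put
$$B_c=\{c-s_c,\dots,c-1\},\qquad E_c=\{c,\dots,\min(c+s_c-1,N)\}.$$
Every pair $b<e$ belongs to some block $B_c\times E_c$: take the $c\in(b,e]$ divisible by the highest power of 2. Moreover,

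$$\sum_{c=1}^Ns_c=O(N\log N).\tag{5}$$

We also need some geometric terms. Consider rows $1,\dots,r$, a nonempty ordered set $K$ of columns, and points $p(i,j)$ in the plane, each computable in constant time. In each row the abscissas increase strictly with $j$. Let $V_i\subseteq K$ be the set of vertices of the lower convex hull of row $i$. It always contains the first and the last column. The *lifetime* of a column $j$ is $\{i:j\in V_i\}$.

A *witness* against $j$ in row $i$ is a pair of columns $a<j<a'$ such that $p(i,j)$ lies on or above the segment from $p(i,a)$ to $p(i,a')$. A witness exists exactly when $j\notin V_i$.

A *side test* is a constant-time procedure which, given a witness, returns one of the sets $\{1,\dots,i\}$ and $\{i,\dots,r\}$ that is disjoint from the lifetime of $j$. For $i=r$ the test is trivial. If a side test exists, every lifetime is an interval, possibly empty.

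## 3 Segment-Normalized Dynamic Programming

**Proposition 1** *If $A$ is second-order Monge, then the points $p(i,j)=(j,A(i,j))$, restricted to any nonempty set $K$ of columns, have a side test.*

**Proof.** For $a<j<a'$ put
$$\delta(i)=(a'-j)A(i,a)-(a'-a)A(i,j)+(j-a)A(i,a').$$
The pair $a,a'$ is a witness in row $i$ exactly when $\delta(i)\le0$. Summation by parts gives
$$\delta(i)=\sum_{x=a+1}^{a'-1}\theta_x\,[A(i,x-1)-2A(i,x)+A(i,x+1)],$$
where $\theta_x=\min\{(x-a)(a'-j),\,(j-a)(a'-x)\}>0$. Hence $\delta$ is concave.

Suppose $\delta(i)\le0$ and $i<r$. If $\delta(i+1)\le\delta(i)$, then $\delta\le0$ on $\{i,\dots,r\}$. Otherwise $\delta\le0$ on $\{1,\dots,i\}$. □

The hulls may have $r|K|$ vertices in total, but we only need their changes.

**Lemma 2** *If the points have a side test, then $V_1$ and all the differences between consecutive sets $V_i,V_{i+1}$ can be computed in $O(r+|K|\log(r+1))$ time. These differences consist of at most $2|K|$ insertions and deletions.*

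**Proof.** The last claim holds because lifetimes are intervals.

We use the usual stack scan for points sorted by abscissa [2]. It finds their lower hull in linear time, and it gives a witness against each point that it discards. Two scans give $V_1$ and $V_r$, so we may assume $r\ge2$.

We recurse on intervals of rows $[i_0,i_1]$, starting from $[1,r]$. Call a column *permanent* for the interval if it belongs to $V_{i_0}\cap V_{i_1}$. Such a column is a vertex in all rows of the interval. A call receives a sorted list consisting of:

1. a set of nonpermanent columns, called *active*, which includes every nonpermanent column whose lifetime meets the interval;
2. for each active column, the nearest permanent column on its left and on its right.

Each listed column carries two labels, giving its membership in $V_{i_0}$ and in $V_{i_1}$. In the first call all nonpermanent columns are active. If $i_1=i_0+1$, we output the columns whose two labels differ.

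Otherwise let $i=\lfloor(i_0+i_1)/2\rfloor$. Consider a maximal run of active columns in the list, together with its two permanent neighbors. Both neighbors belong to $V_i$, and no permanent column lies between them. By property 1, every member of $V_i$ between them belongs to the run. The lower hull of these points in row $i$ is therefore the corresponding part of the full hull. Scanning all the runs thus decides which active columns belong to $V_i$, and gives witnesses against the others.

An active column is made active in a half, $[i_0,i]$ or $[i,i_1]$, if its labels at the two ends of that half differ. An active column absent in all three rows $i_0,i,i_1$ is made active only in the half that its side test does not exclude.

To check property 1, take a column that is not permanent for a half and whose lifetime meets that half. It is active in the present call. Either its labels at the ends of the half differ, or its lifetime lies strictly inside the half. In the second case it is absent in all three rows, and the side test cannot exclude this half. In both cases it is passed on.

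To obtain property 2, note that the nearest columns permanent for a half are either the old neighbors or members of $V_i$ between them. They are already in the list. Both new lists are thus built in time linear in the number of active columns.

A column enters the hull at most once and leaves it at most once. At a given depth it is therefore active with different labels in at most two calls. It is active while absent at both ends in at most one call, since this status passes from a call to at most one child and arises in no other way. Each depth costs $O(|K|)$, apart from a constant for each of the $O(r)$ calls. □

**Theorem 3** *Let $A$ be an $r\times n$ second-order Monge matrix whose entries are available in constant time, and let $K$ be a nonempty set of columns. In total time $O((r+n)\log(r+n))$ one can visit the rows in order and compute, for each row $i$,*
$$\min_{j\in K}A(i,j)\qquad\text{and}\qquad\min_{j\in K}\frac{A(i,j)+y_i}{z_i-j},$$
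*together with minimizing columns. Here $y_i$ is real, $z_i$ exceeds every column index, and neither is needed before row $i$ is reached.*

**Proof.** By Proposition 1 and Lemma 2, we can maintain $V_i$ in a balanced search tree with successor links within the stated time. The slopes of the hull edges increase, so a binary search finds the first minimum.

For the second, raise the hull by $y_i$. Since the denominator is positive, points above the hull cannot improve on it. On an edge with affine equation $\lambda(x)$, the derivative of $\lambda(x)/(z_i-x)$ is $\lambda(z_i)/(z_i-x)^2$. The values $\lambda(z_i)$ increase from edge to edge, because $z_i$ lies to the right of all the vertices. The minimum is thus at the left end of the first edge with $\lambda(z_i)\ge0$, or at the last vertex if there is no such edge. A binary search finds it. □

We now return to the HMMs. Several usual duration laws satisfy (2).

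**Proposition 4** *Let $\kappa\ge0$. The penalty $h(\ell)=-\kappa\log P(\ell)$ is admissible when $P$ is a geometric, Gaussian or Poisson law, or a gamma law of shape at least 1.*

**Proof.** A fourth difference is an average of the fourth derivative, so it suffices to show $(\ell h)''''\le0$ for $\kappa=1$. Terms of degree at most 2 in $h$ contribute nothing, which settles the first two laws. For the Poisson law the remaining term is $\log\Gamma(\ell+1)$, and
$$(\ell\log\Gamma(\ell+1))''''=\sum_{i\ge1}\left(\frac{6\ell}{(\ell+i)^4}-\frac8{(\ell+i)^3}\right)<0.$$
For the gamma law of shape $a$ the remaining term is $-(a-1)\log\ell$, and $(\ell\log\ell)''''=2/\ell^3$. □

**Lemma 5** *For a unit $u$ and a block $B_c\times E_c$ there are values $\alpha_{c,q}(b),\beta_{c,q}(e)\in\mathbb R\cup\{\infty\}$, indexed by the states $q$ of $u$, such that*
$$D_u(b,e)=\min_q\{\alpha_{c,q}(b)+\beta_{c,q}(e)\}.\tag{6}$$
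*They can all be computed in $O(k_um_us_c)$ time, using only the frames up to $c$ for $\alpha$ and up to $e$ for $\beta(e)$. If $u$ is left-to-right without skips and the frames are given in advance, $O(k_us_c\log N)$ time suffices.*

**Proof.** Every segment of the block contains frame $c$. Let $\alpha_{c,q}(b)$ be the least cost of entering the unit at frame $b+1$ and being in state $q$ at frame $c$, including that emission. Let $\beta_{c,q}(e)$ be the least cost of continuing from there and leaving after frame $e$. This gives (6). For each $q$, one backward and one forward DP run from frame $c$ compute these values in $O(m_us_c)$ time.

For the last claim we use Klein's theorem [12]: a plane digraph of size $n$ with nonnegative arc lengths can be preprocessed in $O(n\log n)$ time, so that the distance from any vertex of the outer face to any vertex is returned in $O(\log n)$ time.

The trellis has the arcs $(x,q)\to(x+1,q)$ and $(x,q)\to(x+1,q+1)$, and we charge each emission to the arcs entering its vertex. It is planar, and the vertices with $q=1$ or $q=k_u$ lie on its outer face. All paths between two given vertices have the same number of arcs, so we may add a constant to make the lengths nonnegative. Reverse arcs of prohibitive length make the graph strongly connected, except in the trivial case of a single frame.

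Up to known terms, the values $\alpha$ are $k_us_c$ distances from outer vertices in a trellis of size $O(k_us_c)$. After reversing the arcs, the same holds for $\beta$. Since $k_u\le N$, the bound follows. □

**Theorem 6** *Suppose that all duration penalties are admissible. The following algorithm, Segment-Normalized Dynamic Programming (SNDP), finds a decoding that minimizes (3).*

1. $G_u(0):=I_u(0)$ *for all $u$.*
2. *For $e=1,\dots,N$:*
   - *call Open$(u,q,e)$ for every unit $u$ and each of its states $q$;*
   - *for every $u$, let $F_u(e)$ be the minimum of Query$(u,q,c,e)$ over its states $q$ and all $c$ with $e\in E_c$;*
   - *compute every $G_u(e)$ by (4).*
3. *Report $\min_{u,e}\{F_u(e)+O_u(e)\}$ and trace back the minimizing choices.*

*Where:*

*Open$(u,q,c)$ starts the procedure of Theorem 3 on the matrix*
$$A(x,b)=\alpha_{c,q}(b)+(x-b)\,[G_u(b)+h_u(x-b)],\qquad x\in E_c,\ b\in B_c.\tag{7}$$
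*The set $K$ consists of the $b$ for which $\alpha_{c,q}(b)$ and $G_u(b)$ are finite. In the other columns these two values are replaced by 0.*

*Query$(u,q,c,e)$ returns $\min_{b\in K}(A(e,b)+\beta_{c,q}(e))/(e-b)$. It returns $\infty$ if $K$ is empty or $\beta_{c,q}(e)=\infty$.*

*The algorithm obtains $F_u(e)$ before reading frame $e+1$, and its total time is*
$$O\Big(NW+LN\log^2N+N\log N\sum_uk_um_u\Big).$$
*For units of bounded size this is $O(N(W+L\log^2N))$. If the frames are given in advance, the latter bound also holds when every unit either has bounded size or is left-to-right without skips.*

**Proof.** In each column of (7), the term $\alpha_{c,q}(b)+(x-b)G_u(b)$ is affine in $x$, so it does not affect Definition 1. The remaining term is $H(x-b)$ with $H(\ell)=\ell h_u(\ell)$. Its second difference in $b$, differenced twice more in $x$, is the left side of (2). Hence $A$ is second-order Monge.

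The matrix uses only values $G_u(b)$ with $b<c$, which are known when it is opened. Its rows are queried in order, and $e$ exceeds all its column indices. So Theorem 3 applies. By (6), the minimum of the queries over $q$ equals
$$\min_{b\in B_c}\left\{G_u(b)+\frac{D_u(b,e)}{e-b}+h_u(e-b)\right\}.$$
The blocks cover all pairs $b<e$, so by induction on $e$ the algorithm computes (4).

Each triple $(u,q,c)$ costs $O(s_c\log N)$ by Theorem 3, and by (5) these costs add up to $O(LN\log^2N)$. By Lemma 5 and (5), the values $\alpha,\beta$ of a unit cost $O(k_um_uN\log N)$ in general and $O(k_uN\log^2N)$ in the left-to-right case. The values $G$ cost $O(N(W+L))$. The state sequences are recovered by one ordinary DP run on each chosen segment. □

The same proof solves (1) in $O(N\log^2N)$ time for every real array $C$, with constant-time access, that is second-order Monge on the $3\times3$ blocks inside $b<e$.

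Double normalization also divides by the number $J$ of segments. This is a single denominator, so the iteration of [10, 19] can remove it.

**Corollary 7** *Suppose that the penalties are admissible and that $J$ takes $\nu$ different values among the decodings of finite cost. Then the cost (3) divided by $J$ is minimized by at most $\nu+2$ runs of SNDP, and by one run if $\nu=1$. In particular, let a keyword be a fixed sequence of phone models, each of bounded size or left-to-right without skips. Its best doubly normalized match is found in $O(LN\log^2N)$ time.*

**Proof.** Only the case $\nu>1$ needs an argument. Obtain a decoding by one run. Then repeatedly let $\varepsilon$ be the quotient of the last decoding, and run SNDP with the penalties $h_u-\varepsilon$, which are still admissible. The minimum is at most 0. If it is 0, then $\varepsilon$ is optimal.

Suppose that two consecutive runs, with parameters $\varepsilon_1>\varepsilon_2$, have negative minima. Let their decodings have original costs $C_1,C_2$ and $J_1,J_2$ segments. Then
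$$C_1-\varepsilon_1J_1\le C_2-\varepsilon_1J_2,\qquad C_2-\varepsilon_2J_2<0=C_1-\varepsilon_2J_1.$$
Adding these gives $J_2<J_1$. So at most $\nu$ of the repeated runs have a negative minimum. □

Lemma 2 needs only a side test, and so it also reaches denominators other than the length. We write $y^+=\max(y,0)$.

**Theorem 8** *Let $g\in C^4[1,N]$ satisfy $g>0$ and $g'>0$, with $g$ and $g'$ tabulated at the integers. Write $g'=\varphi(g)$, and assume $\varphi''\ge0$ and $\varphi'''\le0$. Then, for arbitrary reals $S_b$ and $G(b)$, all the values*
$$F(e)=\max_{b<e}\left\{G(b)+\frac{(S_e-S_b)^+}{g(e-b)}\right\}$$
*can be computed in $O(N\log^2N)$ time, even if $G(e)$ is supplied only after $F(e)$. The hypothesis holds for $g(\ell)=\ell^a$ with $0<a\le1$, and for $g(\ell)=\log(1+\ell)$.*

**Proof.** In the two examples $\varphi(X)$ is $aX^{1-1/a}$ and $e^{-X}$, and the signs are as required.

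By (5), it suffices to treat a block $B_c\times E_c$ in $O(s_c\log N)$ time. Let $G^*=\max_{b\in B_c}G(b)$ and $\gamma_b=G^*-G(b)\ge0$. Use the points
$$p(x,b)=\left(\frac1{g(x-b)},\ \gamma_b+\frac{S_b}{g(x-b)}\right),$$
and add the origin as a first column. For a real $y$, give a point $(p_1,p_2)$ the *value* $yp_1-p_2$. The block contributes to $F(e)$ the number $G^*$ plus the largest value in row $e$ for $y=S_e$. A binary search on the lower hull finds it. By Lemma 2, it remains to give a side test.

Fix a column $b$. Let $x$ vary over the real interval spanned by $E_c$, and use $X=g(x-b)$ as the variable. For another column $v\in B_c$ put
$$T=g(x-v),\quad\Delta=X-T,\quad\rho_v=S_v-S_b+\gamma_vT-\gamma_bX,\quad t_v=\rho_v/\Delta.$$
Thus $\Delta>0$ if $v>b$, and $\Delta<0$ if $v<b$. For the added column put $t_v=0$.

When $b$ has value $t$, it strictly beats $v\in B_c$ exactly if $t\Delta<\rho_v$, and it strictly beats the origin exactly if $t>0$. So for $a<b<a'$ the inequality

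$$t_{a'}>\max(0,t_a)\tag{8}$$

holds throughout the lifetime of $b$, and it fails in any row where $a,a'$ is a witness.

Differentiation with respect to $X$ gives
$$T'=\frac{\varphi(T)}{\varphi(X)}>0,\qquad T''=T'\,\frac{\varphi'(T)-\varphi'(X)}{\varphi(X)}.$$
For $v=a'$ we have $T<X$, so $T''\le0$ and $\rho_{a'}$ is concave.

Put $\lambda_b=t_v+\gamma_b$ and $\lambda_v=t_v+\gamma_v$. Differentiating the identity $S_b+\lambda_bX=S_v+\lambda_vT$ twice, we get
$$\Delta\,t_v'=\lambda_vT'-\lambda_b,\qquad\Delta\,t_v''=\lambda_vT''-2t_v'(1-T').$$
Let $P_v=\varphi(X)(t_v+\gamma_b)$ and $\mu=(\varphi(X)-\varphi(T))/\Delta$. Substitution yields
$$\begin{aligned}P_v''&=\lambda_b\left[\varphi''(X)-\frac{2(\varphi'(X)-\mu)}\Delta\right]+\frac{\lambda_vT'}\Delta\,[\varphi'(X)+\varphi'(T)-2\mu]\\&=\Delta\left(\frac{\lambda_b\,\varphi'''(\xi)}3+\frac{\lambda_vT'\,\varphi'''(\eta)}6\right)\end{aligned}$$
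for some $\xi,\eta$ between $T$ and $X$. The second line uses Taylor's formula for $\varphi$ and the error term of the trapezoid rule for $\varphi'$. Hence $P_{a'}''\le0$ where $t_{a'}>0$, and $P_a''\ge0$ where $t_a>0$.

Consider the continuous function $Q=\max(P_a,\gamma_b\varphi)$. Near a point with $t_a>0$ it equals $P_a$. At any other point it is touched from below by the convex function $\gamma_b\varphi$. It thus has a local supporting line everywhere, and so it is convex. Therefore $\omega=P_{a'}-Q$ is concave on the interval where $\rho_{a'}>0$. Condition (8) says that $\rho_{a'}>0$ and $\omega>0$.

Suppose now that (8) fails in a row $i$ other than the last. There are three cases.

- If $\rho_{a'}\le0$ in row $i$, compare its values in rows $i$ and $i+1$, as in Proposition 1.
- If $\rho_{a'}$ is positive in row $i$ but not in row $i+1$, exclude all rows from $i$ on.
- If $\rho_{a'}$ is positive in both rows, then $\omega\le0$ in row $i$. Compare the two values of $\omega$, as in Proposition 1.

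Each case excludes one side in constant time. □

Finally, we show that a logarithm is unavoidable. We also show that convexity of the penalty, which suffices without normalization [11], does not play the role of (2).

**Theorem 9**

*(a) In the algebraic computation tree model, finding the row minima of an $n\times n$ second-order Monge matrix takes $\Omega(n\log n)$ operations in the worst case.*

*(b) In the same model, minimizing (3) takes $\Omega(LN\log N)$ operations in the worst case, even for $L/3$ disjoint chains of three one-state units with $h=0$.*

*(c) Given sequences $a,a',d$, the question whether $a_b+d_{e-b}<a'_e$ for some $1\le b\le n<e\le2n$ reduces in linear time to minimizing (3) for one such chain with convex penalties.*

**Proof.** Ben-Or's theorem [4] states that deciding membership in a subset of $\mathbb R^m$ with $\chi$ connected components takes $\Omega(\log\chi-m)$ operations. The vectors $z\in(0,n)^m$ with no integer coordinate form a set with $n^m$ components. Recognizing them therefore takes $\Omega(m\log n)$ operations.

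For (a), take $m=n$ and $A(i,j)=(j-z_i)^2$. All row minima are positive exactly when no $z_i$ is an integer.

For (b) and (c), take $N=2n+1$ and a chain of three one-state units that must cover all the frames, with zero entry, exit, transition and arc costs. Only the middle unit has a penalty $h$. By choosing the emission costs we can prescribe, in linear time:

- the averages $f_1(b)$ of the first unit on $(0,b]$;
- the partial sums $S_x$ of the second unit;
- the averages $f_3(e)$ of the third unit on $(e,N]$.

Make $f_1(b)$ prohibitively large for $b>n$, and $f_3(e)$ prohibitively large for $e\le n$. The optimum is then the minimum, over $1\le b\le n<e\le2n$, of

$$f_1(b)+\frac{S_e-S_b}{e-b}+h(e-b)+f_3(e).\tag{9}$$

For (b), choose
$$h=0,\quad f_1(b)=0,\quad S_b=-b^2,\quad f_3(e)=2z_e,\quad S_e=z_e^2-2ez_e.$$
Then (9) equals $(b-z_e)^2/(e-b)$. Give each chain its own $n$ numbers $z_e\in(0,n)$. The optimum of the network is positive exactly when none of these $m=nL/3$ numbers is an integer.

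For (c), extend $d$ by zeros and take $h(\ell)=M\ell^2+d_\ell/\ell$ with $M=2\max_\ell|d_\ell|$. This penalty is convex. Choose
$$f_1(b)=-3Mb^2,\quad f_3(e)=-3Me^2,\quad S_b=2Mb^3-a_b,\quad S_e=2Me^3-a'_e.$$
Since $(e-b)^3=3(e-b)(e^2+b^2)-2(e^3-b^3)$, expression (9) equals $(a_b+d_{e-b}-a'_e)/(e-b)$. The sign of the optimum answers the question. □

The question in (c) is the decision form of $(\min,+)$-convolution [9], for which we know of no near-linear algorithm.

## 4 Conclusions

Dividing the cost of every segment by its own length does not require trying all pairs of endpoints. With admissible durations, and with units that have bounded size or are left-to-right without skips, exact decoding costs $O(\log^2N)$ times as much as one ordinary DP run. For algebraic computation trees, a factor $\Omega(\log N)$ is necessary in the worst case. The underlying matrix search is optimal in that model and applies to any array that satisfies Definition 1.

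We have not closed the gap between the two decoding bounds. Large units of arbitrary topology still cost an additional factor of up to $k_u$. Theorem 8 covers the maximization of nonnegative scores only. All bounds count operations on real numbers rather than bits.

## 5 Acknowledgments

Several ideas used here come from earlier work. Sign conditions on mixed differences of higher order were studied by Popoviciu [16]. The blocks $B_c\times E_c$ follow the logarithmic method of Bentley and Saxe [5]. When the points move vertically at constant speeds, as they do in (7) for $h=0$, Lemma 2 amounts to computing a three-dimensional convex hull, seen as a moving planar hull in the manner of Chan [7]. The side test replaces that algebraic structure by an inequality. The coordinates $(X,P)$ in Theorem 8 were suggested by Loeper's maximum principle in optimal transport [14].

## References

[1] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.

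[2] A.M. Andrew. Another efficient algorithm for convex hulls in two dimensions. *Information Processing Letters*, 9:216–219, 1979.

[3] R. Bellman. *Dynamic Programming*. Princeton University Press, 1957.

[4] M. Ben-Or. Lower bounds for algebraic computation trees. *Proc. STOC*, 80–86, 1983.

[5] J.L. Bentley and J.B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1:301–358, 1980.

[6] G. Bernardis and H. Bourlard. Improving posterior based confidence measures in hybrid HMM/ANN speech recognition systems. *Proc. ICSLP*, 1998.

[7] T.M. Chan. A minimalist's implementation of the 3-d divide-and-conquer convex hull algorithm. Manuscript, 2003.

[8] K.-M. Chung and H.-I. Lu. An optimal algorithm for the maximum-density segment problem. *SIAM Journal on Computing*, 34:373–387, 2004.

[9] M. Cygan, M. Mucha, K. Węgrzycki and M. Włodarczyk. On problems equivalent to (min,+)-convolution. *ACM Trans. on Algorithms*, 15(1), 2019.

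[10] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13:492–498, 1967.

[11] Z. Galil and R. Giancarlo. Speeding up dynamic programming with applications to molecular biology. *Theoretical Computer Science*, 64:107–118, 1989.

[12] P.N. Klein. Multiple-source shortest paths in planar graphs. *Proc. SODA*, 146–155, 2005.

[13] H.-F. Liu and K.-M. Chao. On locating disjoint segments with maximum sum of densities. *Algorithmica*, 54:107–117, 2009.

[14] G. Loeper. On the regularity of solutions of optimal transportation problems. *Acta Mathematica*, 202:241–283, 2009.

[15] M. Ostendorf, V. Digalakis and O. Kimball. From HMM's to segment models: a unified view of stochastic modeling for speech recognition. *IEEE Trans. on Speech and Audio Processing*, 4:360–378, 1996.

[16] T. Popoviciu. Sur quelques propriétés des fonctions d'une ou de deux variables réelles. *Mathematica (Cluj)*, 8:1–85, 1934.

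[17] H. Sakoe. Two-level DP-matching: a dynamic programming-based pattern matching algorithm for connected word recognition. *IEEE Trans. on Acoustics, Speech, and Signal Processing*, 27:588–595, 1979.

[18] M.C. Silaghi. Iterative segmentation in keyword spotting: relation to fractional programming. Technical report CS-2005-13, Florida Institute of Technology, 2005.

[19] M.C. Silaghi and V. Berinde. Iterative Dynamic Programming – a new solution for optimization problems. *Bul. Ştiinţ. Univ. Baia Mare, Ser. B*, 15:117–126, 1999.

[20] R.V. Vargiya. *Keyword Spotting Using Normalization of Posterior Probability Confidence Measures*. Master's thesis, Florida Institute of Technology, 2005.

[21] A.J. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Trans. on Information Theory*, 13:260–269, 1967.
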